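\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Separating Strategy Improvement from the Simplex Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Strategy improvement for Markov decision processes, parity games and mean payoff games is the simplex algorithm on a special kind of linear program, called a Leontief system. We ask whether every linear program can be rewritten as a Leontief system with polynomially many variables. We prove that this is impossible, even approximately. The $n\times n$ assignment problem is a linear program with $n^2$ variables. However, every Leontief system that computes its value up to an error of $n^{-6}$, with costs that depend affinely on the input, has $2^{\Omega(n^{1/3})}$ variables. The bound allows cycles, chance moves and arbitrary real coefficients. It therefore applies to Markov decision processes and to projections of hypercubelike polyhedra. In the opposite direction, we construct parity games for which every linear program with the same improving pivots needs exponentially many bits.
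\end{abstract}

\section{Introduction}\label{sec:intro}

Strategy improvement is a special case of the simplex algorithm. For Markov decision processes (MDPs) this is classical \cite{Puterman}. Maat \cite{Maat} recently proved it for nondegenerate longest shortest path problems (LSPs), and hence for common variants of the algorithm on parity games and mean payoff games. In all these cases the linear program (LP) is a \emph{Leontief system}: each variable takes flow out of at most one node, and distributes it over other nodes. This paper studies how much of linear programming this special case covers.

There are reasons to suspect that it covers everything. Games and MDPs are the source of lower bounds for randomized pivot rules \cite{FHZ}, and MDPs also contain hard instances for path following interior point methods \cite{SLC}. Moreover, the recent strongly polynomial algorithms for linear programming \cite{OpenAI,LTF} and for mean payoff games \cite{OpenAI,Comin} are built on the same search procedure.

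Since these algorithms exist, polynomial-time reductions can no longer distinguish the problems. The geometric question remains meaningful: is every polytope with few facets, at least approximately, a projection of a small Leontief system? A positive answer would let us solve any LP by strategy improvement, on a system that does not depend on the objective. It would also be relevant to diameter questions. The polyhedra in \cite{Maat} are \emph{hypercubelike} when each node has at most two choices, and the diameter of such a polyhedron is at most its dimension.

A negative answer is known for acyclic, deterministic dynamic programs \cite{JS}. Its proof cuts the computation into a part that has happened and a part that has not. An MDP offers no such cut. It can return to a state exponentially often, and collect a tiny fraction of its reward on each visit.

A second question concerns the translation from games to LPs. The LP in \cite{Maat} has doubly exponential coefficients, so it gives lower bounds in terms of the number of variables, but not in terms of the input length. One may hope that a more careful translation avoids this.

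\paragraph{Contributions.}
We show that there is an exponential obstruction in both directions.

Our main result, Theorem~\ref{thm:main}, concerns the $n\times n$ assignment problem with costs in $[0,1]$. A Leontief system that approximates its value within $n^{-6}$ must have $2^{\Omega(n^{1/3})}$ variables. We assume that the constraints are fixed and that the objective depends affinely on the costs. We assume nothing about the size of the coefficients, the discount factor or the length of a play. For exact formulations we obtain the optimal order $2^{\Theta(n)}$.

The theorem gives an exponential separation between LPs and MDPs as formulations. We also observe that every hypercubelike polyhedron is a Leontief system. Hence there are simple polytopes with $n^2$ facets that are not approximated by a projection of any hypercubelike polyhedron of polynomial dimension.

The proof uses dual solutions to turn a formulation into a martingale on a small set of points. This martingale has to move the typical value of its coordinates from $1/n$ to $0$. We show that it cannot do so unless its states carry much information about the optimal permutation.

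Our second result, Theorem~\ref{thm:bits}, gives acyclic parity games with two Maximizer nodes and only one Minimizer node that has a choice. Every LP whose improving pivots are the improving switches of such a game needs exponentially many bits. So the doubly exponential coefficients in \cite{Maat} cannot be avoided.

\paragraph{Related work.}
The closest earlier result is the exponential lower bound of Jerrum and Snir \cite{JS} for $(\min,+)$-circuits that solve the assignment problem. Jukna and Seiwert \cite{JuknaSeiwert} proved lower bounds for approximating circuits. Such circuits are acyclic Leontief systems with integer coefficients \cite{MRC}. Cycles with fractional weights can add a lot of power: in proof complexity, they make resolution as strong as the Sherali--Adams system \cite{AL}.

General lower bounds on extension complexity \cite{Yannakakis} say nothing about the assignment problem, which has a small LP. The same holds for the bounds on input-convex neural networks that are derived from them \cite{HL}. Kaibel and Walter \cite{KW} proved exponential lower bounds for extensions that are simple polytopes, which includes combinatorial cubes. Those bounds require exactness, since every polytope becomes simple after a small perturbation. Small extensions of small diameter do exist \cite{KK}. We know of no earlier superpolynomial separation between LPs and general Leontief systems.

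Theorem~\ref{thm:bits} is in the spirit of the result of Goodman, Pollack and Sturmfels \cite{GPS} that order types can require exponentially many bits. The new point is that a parity game can force this. Further connections between games and lopsided sets are studied in \cite{CM}.

Two of our tools come from other areas. These are partitions of a ball into convex cells of equal volume \cite{AHA}, and the elimination of diagonally dominant sets from Laplacian solvers \cite{KLPSS}. We prove the versions that we need.

\section{Preliminaries}\label{sec:prelim}

We write $e_i$ for unit vectors, $\one$ for the all-ones vector and $\|\cdot\|$ for the Euclidean norm. Logarithms have base $2$.

\paragraph{The simplex algorithm} solves $\min\{c^Tx : Ax=b,\ x\ge0\}$ by moving between feasible bases. At a basis $B$, the reduced cost of a variable $j$ is $c_j-c_B^TB^{-1}A_j$. The variable is improving if this number is negative.

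\paragraph{Leontief systems} are polyhedra
\[
Q=\{x\in\R^N : Lx=b,\ x\ge 0\},
\]
where $b\ge0$ and every column of the real matrix $L$ has at most one positive entry (called pre-Leontief in \cite{Veinott}). The \emph{size} of $Q$ is $N$. The LP that \cite{Maat} associates with an LSP has this form.

\paragraph{Markov decision processes} have finitely many states and actions. An action $a$ belongs to one state, has a cost, and leads to state $s$ with probability $p_{as}$. For a discount factor $\delta<1$ and an initial distribution $b$, the optimal expected cost is the minimum cost of a vector $x\ge0$ with
\[
\sum_{a\text{ belongs to }s}x_a-\delta\sum_a p_{as}x_a=b_s\qquad\text{for all states }s,
\]
see \cite{Puterman}. This is a Leontief system with one variable per action.

\paragraph{Sink parity games and LSPs} will only be needed on graphs that are acyclic apart from the loop at the sink. The Maximizer and the Minimizer move a token to the sink, and the payoff is the total weight of its path. In a sink parity game, an edge of priority $p$ has weight $(-t)^p$ for a large integer $t$. A strategy $\sigma$ selects one edge at each Maximizer node. The valuation $\val_\sigma(v)$ is the least weight of a path from $v$ to the sink that follows $\sigma$. A Maximizer edge $(v,v')$ is \emph{improving} if its weight plus $\val_\sigma(v')$ exceeds $\val_\sigma(v)$. Strategy improvement repeatedly switches to an improving edge.

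\paragraph{Hypercubelike polyhedra} were introduced in \cite{Maat}. A nonempty one is pointed and simple, of some dimension $d$. Its facets are partitioned into $d$ classes of size one or two, and two facets in the same class are disjoint.

\paragraph{Markov chains} in this paper are finite, have a start state $o$ from which every state is reachable, and end in an absorbing state with probability $1$. A function on the states is \emph{harmonic} if its value at each state is its expected value after one step. By optional stopping, the same then holds after any stopping time.

\paragraph{Two classical facts} are used without proof. By John's theorem \cite{John}, for every convex body $C\subseteq\R^n$ there are a point $g$ and an ellipsoid $\mathcal E$ centered at $0$ with $g+\mathcal E\subseteq C\subseteq g+n\mathcal E$. By the Sauer--Shelah lemma \cite{Sauer}, if $z$ ranges over a subspace of $\R^m$ of dimension at most $d$, then there are at most $(m+1)^d$ different sets $\{i:z_i>0\}$.

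\section{From LP to MDP}\label{sec:main}

In this section we prove the main result. Let $n\ge4$. For a matrix $c\in\R^{n\times n}$ and a permutation $\pi$, put $c(\pi)=\sum_i c_{i\pi(i)}$ and $\opt(c)=\min_\pi c(\pi)$. Then $\opt(c)$ is the minimum of $c$ over the Birkhoff polytope of doubly stochastic matrices, which has $n^2$ facets.

\begin{definition}
An \emph{$\varepsilon$-formulation} of size $N$ consists of a Leontief system $Q\subseteq\R^N$ and an affine map $f:\R^{n\times n}\to\R^N$ with the following property. For every $c\in[0,1]^{n\times n}$, the value $\val(c)=\min_{x\in Q}f(c)^Tx$ exists and satisfies $|\val(c)-\opt(c)|\le\varepsilon$.
\end{definition}

We first translate a formulation into a family of Markov chains. The chain depends on a permutation, but the directions of its labels do not.

\begin{lemma}\label{lem:chain}
Suppose there is an $\varepsilon$-formulation of size $N$, where $\varepsilon<1/8$. Put
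\[
M=(N+2)\bigl(N+(n+1)^2\bigr),\qquad \eta=40n\varepsilon .
\]
Then there is a set $K\subseteq\R^n\times\R^n$ with $|K|\le M$ and the following property. For every permutation $\pi$ there is a Markov chain with at most $M$ states, and a harmonic labeling $v(s)=(u(s),w(s))$ of its states, such that:
\begin{enumerate}
\item every label is a positive multiple of a vector in $K$;
\item every state has at most two successors;
\item every absorbing state has a label of the form $(e_i,e_j)$, $(-e_i,0)$, $(0,-e_j)$ or $-(n-1)(\one,\one)$;
\item for each $i$, the final label is $(e_i,e_{\pi(i)})$ with probability at least $(1-\eta)/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
A row of $L$ without a positive entry forces all variables occurring in it to be zero. We repeatedly delete such rows and variables, so that at most $N$ rows remain. We scale the variables so that all positive entries equal $1$.

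\emph{The set $K$.} We use $(n+1)^2$ cost matrices, called \emph{tests}. They are the matrix units $E_{ij}$, the indicator $R_i$ of row $i$, the indicator $C_j$ of column $j$, and the zero matrix. Assign to them the vectors
\[
k(E_{ij})=(e_i,e_j),\quad k(R_i)=(-e_i,0),\quad k(C_j)=(0,-e_j),\quad k(0)=-(n-1)(\one,\one).
\]
Since $f$ is affine, $\sum_jf(E_{ij})-f(R_i)-(n-1)f(0)=0$, and likewise for columns. In other words, $\sum_c f(c)_a\,k(c)=0$ for each variable $a$, where $c$ ranges over the tests.

For each test $c$, fix an optimal dual solution $y^c$. Thus $\kappa^c:=f(c)-L^Ty^c\ge0$ and $b^Ty^c=\val(c)$. For each row $s$ of $L$, define $k(s)=-\sum_c y^c_s\,k(c)$. Then $\sum_sL_{sa}k(s)=\sum_c\kappa^c_a\,k(c)$ for all $a$. If column $a$ has its positive entry in row $s$, this reads
\begin{equation}\label{eq:action}
k(s)=\sum_{s'\ne s}(-L_{s'a})\,k(s')+\sum_c\kappa^c_a\,k(c).
\end{equation}
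List the rows and tests as $z_1,\dots,z_I$, and write the right side of \eqref{eq:action} as $\sum_i p_{ai}k(z_i)$, where $p_{ai}\ge0$. Similarly, write $\sum_sb_sk(s)=\sum_ip_{0i}k(z_i)$. Let $K$ consist of the vectors $k(z_i)$ and all partial sums $k(a,j)=\sum_{i\ge j}p_{ai}k(z_i)$, including those with $a=0$. Then $|K|\le(N+2)I\le M$.

\emph{A vertex for $\pi$.} Let $c^\pi$ have entries $1/4$ on $\pi$ and $3/4$ elsewhere. Let $x$ be a vertex of $Q$ that is optimal for $c^\pi$, and consider the affine function $\phi(c)=f(c)^Tx-c(\pi)$. If $\|d\|_\infty\le1/4$, then $\pi$ is optimal for $c^\pi\pm d$, so $\phi(c^\pi\pm d)\ge-\varepsilon$. As $|\phi(c^\pi)|\le\varepsilon$, we get $|\phi(c^\pi+d)-\phi(c^\pi)|\le2\varepsilon$. Every $c\in[0,1]^{n\times n}$ has the form $c^\pi+3d$, so $|\phi(c)|\le7\varepsilon$. For a test $c$ we have $x^T\kappa^c=f(c)^Tx-\val(c)$, and therefore
\begin{equation}\label{eq:mass}
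\bigl|x^T\kappa^c-(c(\pi)-\opt(c))\bigr|\le8\varepsilon .
\end{equation}
Here $c(\pi)-\opt(c)$ equals $1$ for the tests $E_{i\pi(i)}$, and $0$ for all other tests.

Let $S$ be the set of rows that have a positive entry in a column from the support of $x$. Since $b\ge0$, all other rows vanish on these columns and have right side $0$. The columns are linearly independent, so there is exactly one column $a(s)$ for each $s\in S$, and there are no others. They form a nonsingular matrix $B=\mathrm{Id}-P$ with $P\ge0$. The positive part $x_B$ of $x$ satisfies $Px_B\le x_B$, so $P$ has spectral radius at most $1$. By Perron--Frobenius the spectral radius is an eigenvalue, so it is less than $1$. Hence $B^{-1}\ge0$.

\emph{The chain.} Take as nodes the tests, the rows in $S$, and the pairs $(a,j)$ with $a=0$ or $x_a>0$. For a function $F$ on the nodes, consider the equations
\begin{equation}\label{eq:system}
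F(s)=F(a(s),1),\qquad F(a,j)=p_{aj}F(z_j)+F(a,j+1),
\end{equation}
where we omit $F(a,I+1)$ and terms with $p_{aj}=0$. On $S$ they amount to $B^TF_S=\sum_cF(c)\kappa^c_B$. So any values on the tests extend to a unique solution, which is nonnegative if these values are. This solution satisfies
\begin{equation}\label{eq:start}
F(0,1)=\sum_c (x^T\kappa^c)\,F(c).
\end{equation}

Let $H$ be the solution with value $1$ on all tests. Every solution is bounded in absolute value by a multiple of $H$, so it vanishes wherever $H$ does. Our chain moves on the nodes with $H>0$. It starts at $o=(0,1)$, and the tests are absorbing. From any other node, it moves to a node on the right side of \eqref{eq:system}, with probability proportional to the contribution of that node to $H$.

For every solution $F$, the function $F/H$ is harmonic. The chain is absorbed with probability $1$. Indeed, $H$ times the probability of never being absorbed is a solution that vanishes on the tests, so it is zero. We discard the unreachable nodes.

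By \eqref{eq:action}, each coordinate of $k$ is a solution. So $v=k/H$ is harmonic and satisfies items 1--3. By \eqref{eq:start}, the chain ends in the test $c$ with probability $x^T\kappa^c/\sum_{c'}x^T\kappa^{c'}$. For $c=E_{i\pi(i)}$, inequality \eqref{eq:mass} bounds this from below by
\[
\frac{1-8\varepsilon}{n+8\varepsilon(n+1)^2}\ge\frac{1-40n\varepsilon}{n}.\qedhere
\]
\end{proof}

Given $\pi$, we define the \emph{deviation} of $v=(u,w)$ as the vector $Dv\in\R^n$ with
\[
(Dv)_i=u_i-w_{\pi(i)}.
\]
The final label has deviation $0$ with probability at least $1-\eta$. The exact case now follows quickly, and it shows the idea behind the general case.

\begin{proposition}\label{prop:exact}
The smallest size of a $0$-formulation is $2^{\Theta(n)}$.
\end{proposition}

\begin{proof}
Dynamic programming over sets of columns gives size $O(n2^n)$. For the lower bound, apply Lemma~\ref{lem:chain} with $\eta=0$ and fix $\pi$. All final labels have deviation $0$, so all labels do. Also $u(o)=\one/n$.

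Suppose that for every state $s$, more than $2n/3$ coordinates of $u(s)$ have a common value $\mu(s)$. A state and its two successors then share such a coordinate, so $\mu$ is harmonic. This is impossible, as $\mu(o)=1/n$ and $\mu=0$ on absorbing states.

So some $(u,w)\in K$ has deviation $0$, while no value occurs more than $2n/3$ times in $u$. For each vector of $K$ with the latter property, fix a set of values that occupies between $n/3$ and $2n/3$ positions of $u$. Deviation $0$ means that $\pi$ maps these positions onto the positions of the same values in $w$. At most a fraction $2^{-n/3}$ of all permutations does so. Hence $M\ge2^{n/3}$.
\end{proof}

\paragraph{Four tools.}
If $\eta>0$, the typical value $\mu$ could drift through a huge number of tiny steps, on many different scales. The following lemmas let us charge this drift to one potential function. The first is the usual maximum volume argument.

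\begin{lemma}\label{lem:basis}
Let $z_1,\dots,z_m$ be vectors and let $t_1,\dots,t_m\ge0$. Their span has a basis $(z_j)_{j\in J}$ such that the coefficients in $z_i=\sum_{j\in J}\lambda_{ij}z_j$ satisfy $|\lambda_{ij}|\,t_j\le t_i$.
\end{lemma}

\begin{proof}
If all $t_i$ are positive, choose $J$ so that the vectors $z_j/t_j$ span the largest volume, and use Cramer's rule. In general, apply this to $t_i+\delta$. Some set $J$ occurs for arbitrarily small $\delta>0$.
\end{proof}

We call $u\in\R^n$ \emph{$(q,t)$-close} to a number $\mu$ if $|u_i-\mu|\le t$ for all but at most $q$ indices $i$. When we add or subtract vectors, the numbers $\mu$ are added or subtracted, and the parameters $q$ and $t$ are added.

\begin{lemma}\label{lem:average}
Let $(U,\mu,t)$ be a random triple with finitely many outcomes, such that $U$ is always $(q,t)$-close to $\mu$. Suppose that $\E U=0$, that the outcomes of $U$ span a space of dimension at most $d$, and that $(d+1)q<n$. Then $|\E\mu|\le(d+1)\E t$.
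\end{lemma}

\begin{proof}
Lemma~\ref{lem:basis} gives at most $d$ outcomes $(U_j,\mu_j,t_j)$ such that always $U=\sum_j\lambda_jU_j$ with $|\lambda_j|t_j\le t$. The $\lambda_j$ are linear functions of $U$, so $\E\lambda_j=0$. For each outcome, some index is exceptional neither for $U$ nor for any $U_j$. Evaluating at this index gives $|\mu-\sum_j\lambda_j\mu_j|\le(d+1)t$. Now take expectations.
\end{proof}

The next lemma finds a permutation about which $K$ has little information.

\begin{lemma}\label{lem:perm}
Let $K$ and $M$ be as in Lemma~\ref{lem:chain}. Put $r=\lceil\log M\rceil$ and $q=16r^2$, and assume $q\le n$. There is a permutation $\pi$ such that whenever $v=(u,w)$ is a linear combination of at most $r+2$ vectors from $K$, the vector $u$ is $(q,2n\|Dv\|)$-close to some number.
\end{lemma}

\begin{proof}
For such a vector $v$ and a threshold $\tau$, consider the sets $R=\{i:u_i>\tau\}$ and $C=\{j:w_j>\tau\}$. By the Sauer--Shelah lemma, the number of pairs $(R,C)$ that arise is at most
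\[
M^{r+2}(2n+1)^{r+3}\le2^{r(2r+5)}<2^{p},\qquad\text{where }p=q/2 .
\]
If $p\le|R|\le n-p$, a random permutation maps $R$ onto $C$ with probability at most $1/\binom np\le2^{-p}$. So some $\pi$ does this for none of these pairs.

Sort the coordinates of $u$ as $u_{(1)}\ge\dots\ge u_{(n)}$. If $u_{(j)}-u_{(j+1)}>2\|Dv\|$, then the threshold halfway between them gives $|R|=j$ and $\pi(R)=C$. This is excluded for $p\le j\le n-p$. Hence $u_{(p)}-u_{(n-p+1)}\le2n\|Dv\|$.
\end{proof}

The last tool is a convex function that has a kink at every point of a given set, in all but logarithmically many directions.

\begin{lemma}\label{lem:potential}
Let $X\subseteq\R^n$ be a nonempty set of at most $M$ points. There is a $1$-Lipschitz function $\theta:X\to\R$, and for each $x\in X$ there are a vector $g_x$ and a subspace $V_x$ of dimension at most $\log M$, such that
\[
\theta(y)-\theta(x)-g_x^T(y-x)\ \ge\ \frac{\dist(y-x,V_x)}{2n^2}\qquad\text{for all }y\in X.
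\]
\end{lemma}

\begin{proof}
Let $g$ be uniformly distributed in the unit ball. For $\theta\in\R^X$, consider
\[
\Psi(\theta)=\E\max_{x\in X}\bigl(g^Tx-\theta(x)\bigr)+\frac1{|X|}\sum_{x\in X}\theta(x).
\]
This function is convex, and it is differentiable because ties have probability $0$. It is unchanged by adding a constant to $\theta$, and it tends to infinity with $\max\theta-\min\theta$. So it has a minimizer $\theta$. Let $C_x$ be the set of points $g$ of the ball for which $x$ attains the maximum. As the gradient of $\Psi$ vanishes, each $C_x$ is a convex body of probability $1/|X|$. By definition,
\begin{equation}\label{eq:subgrad}
\theta(y)-\theta(x)\ge g^T(y-x)\qquad\text{for all }g\in C_x,\ y\in X .
\end{equation}
In particular, $\theta$ is $1$-Lipschitz.

By John's theorem, $g_x+\mathcal E\subseteq C_x\subseteq g_x+n\mathcal E$ for some $g_x$ and $\mathcal E$. Let $V_x$ be spanned by the semi-axes of $\mathcal E$ that are shorter than $1/(2n^2)$. Maximizing \eqref{eq:subgrad} over $g\in g_x+\mathcal E$ gives the claimed inequality.

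It remains to bound $d=\dim V_x$. The projection of $C_x$ to $V_x$ lies in a cube of side $1/n$. So $C_x$ has volume at most $n^{-d}\Omega_{n-d}$, where $\Omega_k$ is the volume of the unit ball in $\R^k$. That ball contains a double cone over the unit ball in $\R^{k-1}$, so $\Omega_{k-1}\le\frac k2\Omega_k$. Hence $1/M\le n^{-d}(n/2)^d=2^{-d}$.
\end{proof}

\paragraph{The lower bound.}
We now combine these tools. We measure the drift of the typical value along the chain, and compare the measurements obtained from smaller and smaller sets of states. It is essential that $O(\log M)$ comparisons suffice, however long the chain runs.

\begin{theorem}\label{thm:main}
Every $n^{-6}$-formulation of the $n\times n$ assignment problem has size $N=2^{\Omega(n^{1/3})}$. More precisely,
\[
(N+2)\bigl(N+(n+1)^2\bigr)>2^{\,n^{1/3}/60-1}.
\]
\end{theorem}

\begin{proof}
Take $M$ and $K$ from Lemma~\ref{lem:chain}, with $\eta=40n^{-5}$. Put $r=\lceil\log M\rceil$ and $q=16r^2$. Suppose for contradiction that $r\le n^{1/3}/60$. Then $3q(2r+1)\le144r^3<n$, which covers all applications of Lemma~\ref{lem:average} below.

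Take $\pi$ from Lemma~\ref{lem:perm} and consider its chain. Let $Z$ be the final state. Apply Lemma~\ref{lem:potential} to the set of deviations $Dv(s)$, and write $\theta(s)$, $g_s$, $V_s$ for the resulting objects. Define
\[
\beta(s,y)=\theta(y)-\theta(s)-g_s^TD\bigl(v(y)-v(s)\bigr)\ge0 .
\]
If $Y$ is a random state with $\E v(Y)=v(s)$, then
\begin{equation}\label{eq:gain}
\E\beta(s,Y)=\E\theta(Y)-\theta(s).
\end{equation}
By items 3 and 4 of Lemma~\ref{lem:chain}, $\|Dv(o)\|\le\E\|Dv(Z)\|\le2\eta$. Since $\theta$ is $1$-Lipschitz, its total expected increase satisfies
\begin{equation}\label{eq:G}
G:=\E\theta(Z)-\theta(o)\le4\eta .
\end{equation}

\emph{Step 1: local measurements.} Put $\Lambda=8rn^3$. For every state $s$ we construct a linear map $A_s:\R^{2n}\to\R^n$ of rank at most $r$, and numbers $\mu(s,y)$ with $\mu(s,s)=0$, such that
\begin{equation}\label{eq:local}
R(s,y):=u(y)-u(s)-A_s\bigl(v(y)-v(s)\bigr)\ \text{ is $(q,\Lambda\beta(s,y))$-close to }\mu(s,y)
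\end{equation}
for all states $y$.

Fix $s$, write $\Delta_y=v(y)-v(s)$, and let $\Pi$ be the orthogonal projection onto $V_s$. Apply Lemma~\ref{lem:basis} to the vectors $\Pi D\Delta_y$ and the numbers $t_y=\dist(D\Delta_y,V_s)$. We obtain at most $r$ states $y_j$, and linear functionals $\lambda_j$ on $\R^{2n}$, with
\[
\Pi D\Delta_y=\sum_j\lambda_j(\Delta_y)\,\Pi D\Delta_{y_j},\qquad|\lambda_j(\Delta_y)|\,t_{y_j}\le t_y .
\]
The vector $\Delta_y-\sum_j\lambda_j(\Delta_y)\Delta_{y_j}$ is a linear combination of at most $r+2$ vectors from $K$. Its deviation is orthogonal to $V_s$, and therefore has norm at most $(r+1)t_y\le4rn^2\beta(s,y)$. So Lemma~\ref{lem:perm} gives \eqref{eq:local}, with $A_s(\Delta)=\sum_j\lambda_j(\Delta)(u(y_j)-u(s))$.

These measurements are almost additive. Let $s,y$ be states and let $Y$ be a random state with $\E v(Y)=v(y)$. The vector
\[
R(s,Y)-R(s,y)-R(y,Y)=(A_y-A_s)\bigl(v(Y)-v(y)\bigr)
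\]
has mean zero and ranges over a space of dimension at most $2r$. By Lemma~\ref{lem:average},
\begin{equation}\label{eq:triangle}
\bigl|\E[\mu(s,Y)-\mu(s,y)-\mu(y,Y)]\bigr|\le3r\Lambda\,\E[\beta(s,Y)+\beta(s,y)+\beta(y,Y)].
\end{equation}

\emph{Step 2: the finest and the coarsest measurement.} Call a state \emph{inner} if it is neither $o$ nor absorbing. Let $U$ be a set of states that contains all states that are not inner. List the visits of the chain to $U$ and delete immediate repetitions. This gives a Markov chain $Y_0=o,Y_1,\dots,Y_T=Z$. Define
\[
\Phi(U)=\E\sum_{i<T}\mu(Y_i,Y_{i+1}).
\]
As $\mu(s,s)=0$, keeping the repetitions would give the same number.

First let $U$ contain all states. Let $Y$ be the successor of a state $s$. It has at most two outcomes, and $R(s,Y)$ has mean zero, so $R(s,Y)$ ranges over a line through $0$. Lemma~\ref{lem:average} and \eqref{eq:gain} give $|\E\mu(s,Y)|\le2\Lambda(\E\theta(Y)-\theta(s))$. Summing over all steps yields
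\begin{equation}\label{eq:fine}
|\Phi(U)|\le2\Lambda G\qquad\text{if $U$ contains all states.}
\end{equation}

Next let $U$ contain no inner state, so that $\Phi(U)=\E\mu(o,Z)$. By Lemma~\ref{lem:chain}, $u(Z)$ is $(1,0)$-close to a number $m(Z)\le0$, and $u(o)=\E u(Z)$ is $(0,n\eta)$-close to $1/n$. So the vector
\[
A_o\bigl(v(Z)-v(o)\bigr)=u(Z)-u(o)-R(o,Z)
\]
is $(q+1,\,n\eta+\Lambda\beta(o,Z))$-close to $m(Z)-1/n-\mu(o,Z)$. It has mean zero and ranges over a space of dimension at most $r$. Lemma~\ref{lem:average} gives
\begin{equation}\label{eq:coarse}
|\Phi(U)|\ge\frac1n-(r+1)(n\eta+\Lambda G)\qquad\text{if $U$ contains no inner state.}
\end{equation}

\emph{Step 3: removing states.} We claim that from any $U$ we can remove at least one eighth of its inner states, while changing $\Phi$ by at most $18r\Lambda G$.

Let $P$ be the transition matrix of $(Y_i)$, and let $\nu(y)$ be the expected number of visits of this chain to $y$. An inner state $y\in U$ has $P(y,y)=0$ and $\nu(y)=\sum_s\nu(s)P(s,y)>0$. Mark each inner state of $U$ independently with probability $1/4$. Given that $y$ is marked, Markov's inequality shows that with probability at least $1/2$, marked states contribute at most half of this sum. Let $W$ consist of the marked states for which this happens. For some outcome, $W$ contains at least one eighth of the inner states of $U$. Fix this $W$. It satisfies
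\begin{equation}\label{eq:dominant}
\sum_{s\in W}\nu(s)P(s,y)\le\tfrac12\nu(y)\qquad\text{for all }y\in W .
\end{equation}

For $i<T$, let $Z_i$ be the first state outside $W$ among $Y_{i+1},Y_{i+2},\dots$. Then $Z_i=Z_{i+1}$ if $Y_{i+1}\in W$, and $Z_i=Y_{i+1}$ otherwise. So the following sum telescopes:
\[
\Phi(U\setminus W)-\Phi(U)=\E\sum_{i<T}\bigl[\mu(Y_i,Z_i)-\mu(Y_i,Y_{i+1})-\mu(Y_{i+1},Z_i)\bigr].
\]
Given $Y_0,\dots,Y_{i+1}$, the expectation of $v(Z_i)$ is $v(Y_{i+1})$. We apply \eqref{eq:triangle} to each term under this conditioning, and then apply \eqref{eq:gain} to each of the three $\beta$-terms. This gives
\begin{equation}\label{eq:change}
|\Phi(U\setminus W)-\Phi(U)|\le6r\Lambda\,\E\sum_{i<T}\bigl(\theta(Z_i)-\theta(Y_i)\bigr).
\end{equation}

Let $\ell_i$ be the length of the run of states from $W$ that ends at $Y_i$, with $\ell_i=0$ if $Y_i\notin W$. The sum in \eqref{eq:change} equals
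\[
\sum_{i<T}(1+\ell_i)\bigl(\theta(Y_{i+1})-\theta(Y_i)\bigr).
\]
For $j\ge1$, let $\nu_j(y)$ be the expected number of indices $i$ with $Y_i=y$ and $\ell_i\ge j$. It vanishes for $y\notin W$. For $y\in W$ we have $\nu_1(y)=\nu(y)$ and $\nu_{j+1}(y)=\sum_{s\in W}\nu_j(s)P(s,y)$. By \eqref{eq:dominant} and induction, $\nu_j(y)\le2^{1-j}\nu(y)$.

Let $\gamma(y)$ be the expected increase of $\theta$ in one step of $(Y_i)$ from $y$. Then $\gamma(y)\ge0$ by \eqref{eq:gain}, and $\sum_y\nu(y)\gamma(y)=G$. Since $\ell_i$ depends only on $Y_0,\dots,Y_i$, the expectation in \eqref{eq:change} is
\[
\sum_y\Bigl(\nu(y)+\sum_{j\ge1}\nu_j(y)\Bigr)\gamma(y)\le3G .
\]
This proves the claim.

\emph{Step 4: the contradiction.} Since $(7/8)^6<1/2$, at most $6r$ applications of Step 3 remove all inner states. Together with \eqref{eq:G}, \eqref{eq:fine} and \eqref{eq:coarse}, we find
\[
\frac1n\le(r+1)(n\eta+\Lambda G)+2\Lambda G+108r^2\Lambda G\le3600\,r^3n^3\eta=\frac{144000\,r^3}{n^2}\le\frac{2}{3n}.
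\]
This is impossible. Hence $r>n^{1/3}/60$, which proves the theorem.
\end{proof}

\subsection{Decision processes and hypercubelike polyhedra}

We spell out the theorem for some models that it covers. Call a circuit \emph{concave} if its inputs are affine functions of $c$, and each gate computes either the minimum of two earlier values or a nonnegative linear combination of earlier values. Up to a sign, these circuits include input-convex ReLU networks.

\begin{corollary}\label{cor:mdp}
Suppose that one of the following is within $\frac12n^{-6}$ of $\opt(c)$ for all $c\in[0,1]^{n\times n}$:
\begin{itemize}
\item the optimal discounted cost or average cost of an MDP with $N$ actions, whose transitions and initial distribution are fixed and whose costs are affine in $c$;
\item the output of a concave circuit with $N$ inputs and gates.
\end{itemize}
Then $N=2^{\Omega(n^{1/3})}$.
\end{corollary}

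\begin{proof}
The discounted case is immediate. For the average cost, note that both criteria have optimal positional policies. For each of the finitely many such policies, $(1-\delta)$ times its discounted cost tends to its average cost as $\delta\to1$ \cite{Puterman}. These quantities are affine in $c$, so the convergence is uniform on $[0,1]^{n\times n}$. Hence some $\delta<1$ gives an $n^{-6}$-formulation.

For a circuit, take one row per input and gate, and let $b$ be the unit vector of the output. Give an input one column, whose cost is that input. Give a minimum gate two columns, each of which sends its flow to one argument. Give a linear gate one column, which sends flow to the arguments according to the coefficients. By induction over the circuit, the cheapest way to dispose of one unit of flow at a gate costs the value of that gate.
\end{proof}

For the geometric consequence we need one more observation. For combinatorial cubes, it is known from the theory of hidden K-matrices, see for instance \cite{Klaus}.

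\begin{lemma}\label{lem:hyper}
Every nonempty hypercubelike polyhedron of dimension $d$ is affinely isomorphic to a Leontief system of size at most $2d$.
\end{lemma}

\begin{proof}
Let $S_1,\dots,S_m$ be the classes with two facets, so there are $d+m$ facets in total. In slack variables, the polyhedron is $\{x\ge0:Ax=b\}$, where $A$ has $m$ rows. The two variables of $S_i$ cannot both vanish. By Farkas' lemma, there is a vector $y_i$ with $y_i^Tb>0$ and $y_i^TA_j\le0$ for all $j\notin S_i$. Let $Y$ have rows $y_i^T$. Then $\{x\ge0:YAx=Yb\}$ is a Leontief system, and it remains to show that $Y$ is invertible.

A vertex $x$ lies on $d$ facets, hence on exactly one from each class. So it has exactly one positive variable in each $S_i$, and no others. Let $B$ consist of the corresponding columns. The matrix $YB\operatorname{diag}(x_B)$ has nonpositive entries off the diagonal, and positive row sums. It is therefore strictly diagonally dominant, and $Y$ is invertible.
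\end{proof}

\begin{corollary}\label{cor:hyper}
If an affine image of a hypercubelike polyhedron of dimension $d$ is within $\ell_1$-Hausdorff distance $\frac12n^{-6}$ of the Birkhoff polytope, then $d=2^{\Omega(n^{1/3})}$. The same holds for some simple polytope with $n^2$ facets in place of the Birkhoff polytope.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:hyper}, and add a variable that is fixed to $1$ to account for the translation. An image within distance $\varepsilon$ of the Birkhoff polytope then gives an $\varepsilon$-formulation of size at most $2d+1$. For the second statement, move the facets of the Birkhoff polytope by generic small amounts. This gives a simple polytope within distance $\frac12n^{-6}$ of it.
\end{proof}

\section{Strategies and coefficient size}\label{sec:bits}

We now turn to the translation from games to LPs. The notation in this section is independent of Section~\ref{sec:main}.

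\begin{definition}
A \emph{realization} of an acyclic game is an LP $\min\{c^Tx:Ax=b,\ x\ge0\}$ with one variable for each Maximizer edge, and with two properties. Every strategy is a basis whose basic variables are positive. At this basis, an edge has negative reduced cost if and only if it is improving in the game.
\end{definition}

Call an acyclic game nondegenerate if internally disjoint paths with the same endpoints have different weights. The main theorem of \cite{Maat} gives a realization of every such game, after eliminating the objective variable. A general realization need not resemble the graph of the game in any way.

\paragraph{The games.}
Fix integers $K\ge1$ and $t\ge10$, and write $\omega_p=(-t)^p$. For $0\le k\le K$, put
\[
a_k^+=\omega_{6k+4},\quad a_k^-=\omega_{6k+5},\quad b_k^+=\omega_{6k+6},\quad b_k^-=\omega_{6k+7},\quad d_k^+=\omega_{6k+8},\quad d_k^-=\omega_{6k+9}.
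\]
The superscripts are the signs of these numbers. Let $P=\omega_{6K+10}>0$ and $P'=\omega_{6K+11}<0$. The game $\mathcal G_K$ contains two \emph{gadgets}, with parameters $(\xi,\zeta)=(P,0)$ and $(\xi,\zeta)=(P',P)$.

There are two Maximizer nodes $v_1,v_2$. The edges of $v_2$ lead to the sink. We call them \emph{exits} and identify them with their weights. Each gadget contributes the exits $x_k^\pm=\xi+d_k^\pm$, and there is one further exit of weight $0$.

We call the edges of $v_1$ \emph{lines}. The \emph{height} of a line at an exit $x$ is the valuation of $v_1$ when these two edges are chosen. There are the following lines.
\begin{itemize}
\item Each gadget has \emph{flat} lines $F_k^\pm$, which lead to the sink and have height $\xi+\zeta+a_k^\pm$.
\item Each gadget has \emph{sloped} lines $S_k^\pm$, which lead to $v_2$ and have height $x+\zeta+b_k^\pm$.
\item The \emph{bottom} line $\rho$ leads to the sink and has height $\omega_{6K+13}$. It is the lowest line at every exit.
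\item The \emph{bent} line $\psi$ has weight $0$ and leads to a Minimizer node, which has edges of weight $P$ to the sink and to $v_2$. Its height is $\min\{P,x+P\}$.
\end{itemize}

Every weight is a sum of at most three terms $\omega_p$. To obtain a sink parity game on a simple graph, replace each edge by a path of four edges with these priorities, padded with priority $0$. The new nodes have no choice and are given to the Minimizer. Before padding, the exits are distinct multiples of $t^4$, and so are the heights at any one exit. Padding changes these numbers by at most $12$, so it does not affect which edges are improving, and we ignore it below. It also breaks the only tie between internally disjoint paths, which occurs at the Minimizer node for the exit $0$. So $\mathcal G_K$ is nondegenerate and has $O(K)$ edges.

\paragraph{Gaps between lines.}
Fix a realization of $\mathcal G_K$. It has two rows. For a line $r$ and an exit $x$, the vector $b$ is a positive combination of $A_r$ and $A_x$. Thus $\det(A_r,A_x)$ has the sign of both $\det(A_r,b)$ and $\det(b,A_x)$. So this sign depends on neither $r$ nor $x$, and we may assume that it is positive.

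Identify each edge $e$ with the vector $(A_e,c_e)\in\R^3$, and write $[\cdot,\cdot,\cdot]$ for the determinant. At the basis $\{r,x\}$, the reduced cost of $e$ is $[r,x,e]/\det(A_r,A_x)$. Using antisymmetry, we get
\begin{equation}\label{eq:signs}
[r,x,r']>0\iff r'\text{ is below }r\text{ at }x,\qquad [r,x,x']>0\iff x'<x .
\end{equation}
These conditions are preserved when we scale the vectors by positive factors.

\begin{lemma}\label{lem:coords}
Let $x_1>x_2$ be exits, and scale the lines so that $[r,x_1,x_2]=1$. There are numbers $X_1(r),X_2(r)$ with $[r,x_i,r']=X_i(r')-X_i(r)$. For every line $r$ and every exit $x$ with $x_2<x<x_1$, there are $\alpha_1,\alpha_2>0$ such that
\[
[r,x,r']=\alpha_1\bigl(X_1(r')-X_1(r)\bigr)+\alpha_2\bigl(X_2(r')-X_2(r)\bigr)\qquad\text{for all lines }r'.
\]
\end{lemma}

\begin{proof}
As a vector, each line can be written as $r=\rho-X_2(r)x_1+X_1(r)x_2$. Expanding the determinants gives the first claim. For the second, write $x=\alpha_1x_1+\alpha_2x_2+\alpha_3r$. Then $\alpha_1=[r,x,x_2]$ and $\alpha_2=[r,x_1,x]$, and both are positive by \eqref{eq:signs}.
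\end{proof}

Let $\ell$ be the line $F_0^-$ of the first gadget, and let $m$ be the line $S_0^-$ of the second. Define the \emph{top} line $\tau$ to be $m$ for the first gadget, and $\ell$ for the second. At each exit of a gadget, its top line is above $\psi$ and above all lines of that gadget.

For an exit $x$ of a gadget, and lines $r,r'$ between $\tau$ and $\rho$, define the \emph{gap}
\[
g_x(r,r')=\log\frac{[\tau,x,r']\,[r,x,\rho]}{[\tau,x,r]\,[r',x,\rho]} .
\]
It does not depend on the scaling. With $x$ as one of the two exits in Lemma~\ref{lem:coords}, it equals $h(r')-h(r)$, where
\[
h(r)=\log\frac{X(r)-X(\tau)}{X(\rho)-X(r)}.
\]
By \eqref{eq:signs}, lower lines have larger $h$. So at a fixed exit, gaps are additive, and $g_x(r,r')>0$ when $r$ is above $r'$.

\begin{lemma}\label{lem:push}
Let $x_2<x<x_1$ be exits of a gadget, and let $r,r'$ be lines of that gadget. If $r$ is above $r'$ at both $x_1$ and $x_2$, then $g_x(r,r')\le g_{x_1}(r,r')+g_{x_2}(r,r')$.
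\end{lemma}

\begin{proof}
By Lemma~\ref{lem:coords} applied to $\tau$, the ratio $[\tau,x,r']/[\tau,x,r]$ lies between its values at $x_1$ and $x_2$. Both values exceed $1$, so the ratio is at most their product. The same holds for $[r,x,\rho]/[r',x,\rho]$, by the lemma applied to $\rho$.
\end{proof}

The bent line forces one gap to be at least a constant, and the gadgets then amplify this gap.

\begin{theorem}\label{thm:bits}
Every rational realization of $\mathcal G_K$ has a coefficient whose numerator or denominator has $\Omega((3/2)^K)$ bits.
\end{theorem}

\begin{proof}
Within one gadget, write $G_k(r,r')=g_{x_k^+}(r,r')+g_{x_k^-}(r,r')$, and put
\[
f_k=G_k(F_k^+,F_k^-),\qquad s_k=G_k(S_k^+,S_k^-).
\]

\emph{The initial gap.} Let $x_1$ and $x_2$ be the exits $x_0^+$ of the first and second gadget, so $x_2<0<x_1$. From top to bottom, the order at $x_1$ is $m,\psi,\ell$, and the order at $x_2$ is $\ell,\psi,m$. In the coordinates of Lemma~\ref{lem:coords}, the numbers
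\[
p=X_1(\ell)-X_1(\psi),\quad p'=X_1(\psi)-X_1(m),\quad q=X_2(m)-X_2(\psi),\quad q'=X_2(\psi)-X_2(\ell)
\]
are therefore positive. At the exit $0$, the line $\psi$ is above both $\ell$ and $m$. So Lemma~\ref{lem:coords} gives $\alpha_1p>\alpha_2q'$ and $\alpha_2q>\alpha_1p'$. It follows that $p>p'$ or $q>q'$.

If $p>p'$, then $g_{x_1}(\psi,\ell)\ge\log((p+p')/p')>1$. At $x_1$ the line $\psi$ is below $F_0^+$, so $f_0>1$ in the first gadget. If $q>q'$, the same argument gives $s_0>1$ in the second gadget. From now on we work in a gadget with $f_0+s_0>1$.

\emph{Amplification.} By additivity,
\[
f_{k+1}=G_{k+1}(F_{k+1}^+,F_k^+)+G_{k+1}(F_k^+,F_k^-)+G_{k+1}(F_k^-,F_{k+1}^-).
\]
By Lemma~\ref{lem:push}, each term is at least the gap of its two lines at $x_k^+$, and at least their gap at $x_k^-$. So the middle term is at least $f_k/2$. At $x_k^+$, both lines $S_k^\pm$ lie between $F_{k+1}^+$ and $F_k^+$. At $x_k^-$, they lie between $F_k^-$ and $F_{k+1}^-$. So the two outer terms add up to at least $s_k$, and $f_{k+1}\ge f_k/2+s_k$.

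Similarly, both lines $F_k^\pm$ lie between $S_{k+1}^+$ and $S_k^+$ at $x_k^-$, and between $S_k^-$ and $S_{k+1}^-$ at $x_k^+$. This gives $s_{k+1}\ge s_k/2+f_k$. Hence $f_K+s_K>(3/2)^K$, and one of the four gaps in this sum exceeds $\frac14(3/2)^K$.

\emph{Counting bits.} Suppose that all numerators and denominators have at most $B$ bits. After scaling, all vectors are integral, with entries of absolute value below $2^{3B}$. Every nonzero determinant then has absolute value between $1$ and $6\cdot2^{9B}$. So every gap is at most $18B+6$, and the theorem follows.
\end{proof}

Without the bent line, $\mathcal G_K$ is a longest path problem. Its flow LP, with $t=10$, is then a realization with $O(K)$ bits per coefficient. So a single binary choice of the Minimizer causes the exponential increase.

\section{Discussion and future work}\label{sec:discussion}

We showed that the LPs on which the simplex algorithm is strategy improvement form an exponentially weaker class of formulations than LPs in general. We also showed that writing a game as an LP with the same pivots can take exponentially many bits. Both statements are unconditional. They concern representations, and they do not bound the running time of any algorithm. In particular, Theorem~\ref{thm:main} does not apply to reductions that compute the transition probabilities from the objective.

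The exponent $1/3$ and the error $n^{-6}$ are probably not optimal. By Proposition~\ref{prop:exact}, the best possible bound would be $2^{\Omega(n)}$. We do not know whether MDPs of polynomial size can approximate the assignment value within $\delta n$ for every fixed $\delta>0$.

Our proof relies on the equations of the Birkhoff polytope, which give the two halves of each label. The spanning tree polytope has no such structure. It would be interesting to know whether minimum spanning trees can be computed by a small MDP.

Finally, the games in Theorem~\ref{thm:bits} have two Maximizer nodes of large outdegree. Replacing them by binary choices adds variables to the LP, and our argument does not cover added variables. We leave open whether hypercubelike polyhedra that come from binary games can require exponentially many bits.

\end{document}
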